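# EXACT RATES FOR THE k NEAREST NEIGHBORS CONDITIONAL HAZARD ESTIMATOR WITH FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We consider the $k$ nearest neighbors ($k$-NN) estimator of the conditional hazard function at a fixed point of a semi-metric space, for i.i.d., possibly censored, data. The number of neighbors $k$, the response bandwidth $g$ and the time $y$ range over arbitrary sets on which $k/n\to0$, $g\to0$, $g\ge 1/n$ and $y$ stays in a compact set. We give necessary and sufficient conditions for almost sure and almost complete consistency. When $kg$ dominates the relevant logarithm, we find the exact order and constant of the stochastic error in both modes. At a fixed time, the factor $\log n$ of the known bounds is necessary for almost complete convergence, but it becomes $\log\log n$ almost surely, uniformly in $(k,g)$. We assume a continuous small ball probability, a positive continuous conditional density, and a nonincreasing kernel satisfying a moment condition. That condition admits the quadratic kernel with Gaussian curves.

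**Key-Words:**

- *functional data; conditional hazard function; k-NN estimator; almost complete convergence; law of the iterated logarithm; uniformity in the number of neighbors.*

**AMS Subject Classification:**

- 62G05, 62G20, 60F15, 62N02.

## 1. INTRODUCTION

The conditional hazard function describes how an instantaneous risk depends on a covariate. For a functional covariate, its kernel estimation was initiated by Ferraty *et al.* ([9]). Following the work of Burba *et al.* ([4]) on regression, Attouch and Belabed ([2]) studied the $k$-NN version. They obtained an almost complete rate with stochastic term $\sqrt{\log n/(kg)}$, together with asymptotic normality. Kara *et al.* ([12]) made bounds of this kind uniform in the number of neighbors. These rates are upper bounds with unspecified constants. For recursive estimators, see Amiri *et al.* ([1]) for almost sure bounds in functional regression, and Musta and Patilea ([17]) for sequential hazard bands with vector covariates.

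More is known in finite dimension. Devroye ([6]) characterized the pointwise consistency of nearest neighbor regression. Einmahl and Mason ([8]) and Dony and Einmahl ([7]) proved rates uniform in the bandwidth, the latter with $\log\log n$ at a fixed point. Varron ([19]) and Varron and Van Keilegom ([20]) obtained exact laws over an interval of values of one bandwidth. Deheuvels ([5]) described the passage from the iterated to the single logarithm.

We determine the stochastic error of the estimator of [2] over arbitrary sets of parameters, with no monotonicity or regularity in $n$. The space of indices $(n,k,g,y)$ is cut into dyadic cells. Let $N_n$ be the number of cells visited up to sample size $n$. Under the hypotheses of Section 3, and if $kg/\log N_n\to\infty$, the largest standardized stochastic error $W_n$ satisfies
$$\limsup_{n\to\infty}\frac{W_n}{\sqrt{2\log N_n}}=1\qquad\text{a.s.}$$
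At a fixed $y$ one always has $N_n=O(\log^3n)$. Hence $\log\log n$ replaces $\log n$ in the almost sure rate, even when $(k,g)$ is chosen from the data. This law is a case of a series test, which also gives the exact almost complete constant. The bias terms are the usual ones and are not improved.

Counting visited dyadic blocks is an idea used by Weber ([21]) for subsequences of partial sums. Here there are four parameters, windows of different scales overlap, and the normalized weights are random and may be unbounded. The main step is a sharp lower bound valid for any collection of cells. To our knowledge, the series test is new even for a real covariate.

Section 2 defines the estimator. Section 3 contains the hypotheses and results, and Section 4 applies them to confidence bands and to the choice of $(k,g)$. General tools are collected in Section 5, and the remaining proofs are in the Appendix.

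## 2. MODEL AND ESTIMATOR

Let $(X_i,Y_i,\Delta_i)_{i\ge1}$ be i.i.d. copies of $(X,Y,\Delta)\in\mathcal E\times\mathbb R\times\{0,1\}$, where $(\mathcal E,d)$ is a semi-metric space. Given $X=x$, let $F^x$ be the distribution function of $Y$ and let $f^x$ be the density of $\mathbb P(Y\in\cdot\,,\Delta=1\mid X=x)$. The target is
$$h^x(y)=\frac{f^x(y)}{1-F^x(y)}.$$
The model of [2] is the case $\Delta\equiv1$. Under conditionally independent right censoring with indicator $\Delta$, $h^x$ is the hazard of the lifetime wherever $F^x$ is continuous.

Fix $x\in\mathcal E$ and a compact set $S\subset\mathbb R$. An *index* is a quadruple $\theta=(n,k,g,y)$ with integers $2\le k\le n$, $1/n\le g\le1$ and $y\in S$. Put $D=d(x,X)$ and $D_i=d(x,X_i)$, and let $H_\theta$ be the $k$-th smallest of $D_1,\dots,D_n$. For a kernel $K$, set
$$w_i=w_i(\theta)=\frac{k\,K(D_i/H_\theta)}{\sum_{j\le n}K(D_j/H_\theta)}\,\mathbf 1_{\{i\le n\}}.$$
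For a distribution function $R$, the $k$-NN estimator is $\widehat h_\theta=\widehat f_\theta/(1-\widehat F_\theta)$, where
$$\widehat f_\theta=\frac1{kg}\sum_iw_i\Delta_iR'\Big(\frac{y-Y_i}g\Big),\qquad \widehat F_\theta=\frac1k\sum_iw_iR\Big(\frac{y-Y_i}g\Big).$$
Ratios with zero denominator are set to $0$.

We write $\mathbb P_X,\mathbb E_X$ for conditioning on all the covariates. Let $\bar f_\theta=\mathbb E_X\widehat f_\theta$, $\bar F_\theta=\mathbb E_X\widehat F_\theta$ and $\bar h_\theta=\bar f_\theta/(1-\bar F_\theta)$. The standardized stochastic error $Z_\theta$ is defined by
$$\widehat h_\theta-h^x(y)=\big(\bar h_\theta-h^x(y)\big)+\sigma_\theta Z_\theta,\tag{2.1}$$
where
$$\sigma_\theta^2=\frac{\kappa_\theta}{kg}\,\frac{h^x(y)\,\|R'\|_2^2}{1-F^x(y)},\qquad \kappa_\theta=\frac1k\sum_iw_i^2.\tag{2.2}$$

## 3. ASYMPTOTIC PROPERTIES OF THE ESTIMATOR

### 3.1. Almost sure and almost complete convergence

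Let $\varphi(r)=\mathbb P(D\le r)$ and $\varphi^{-1}(u)=\sup\{r:\varphi(r)\le u\}$. Our hypotheses are the following.

**(H1)** $\varphi(0)=0$, $\varphi(r)>0$ for $r>0$, and $\varphi$ is continuous on some interval $[0,r_0]$ with $r_0>0$.

**(H2)** $K$ is nonincreasing on $[0,\infty)$, positive on $[0,1)$ and zero on $(1,\infty)$. With $m(r)=\mathbb E[K(D/r)\mid D\le r]$, there is $A>0$ such that
$$\mathbb E\Big[\exp\Big(\frac{K(D/r)}{A\,m(r)}\Big)\,\Big|\,D\le r\Big]\le2,\qquad0<r\le r_0.$$

**(H3)** $R'$ is a Lipschitz probability density with support in $[-1,1]$.

**(H4)** $f^x>0$ and $F^x<1$ on $S$. Moreover $\omega(r)\to0$ as $r\to0$, where
$$\omega(r)=\sup\big\{|f^{x'}(v)-f^x(y)|+|F^{x'}(v)-F^x(y)|:\ y\in S,\ d(x,x')\le r,\ |v-y|\le r\big\}.$$

**(H5)** For each large $n$, $T_n$ is a nonempty deterministic set of indices with first coordinate $n$, and $\sup_{T_n}(k/n+g)\to0$.

The last hypothesis serves only to bound the bias.

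**(H6)** For some $\alpha,\beta>0$, all $x_1,x_2$ near $x$ and all $y_1,y_2$ in a neighborhood of $S$,
$$|f^{x_1}(y_1)-f^{x_2}(y_2)|+|F^{x_1}(y_1)-F^{x_2}(y_2)|\le C\big(d(x_1,x_2)^\alpha+|y_1-y_2|^\beta\big).$$

By Lemma 5.1, (H2) holds under the kernel hypothesis of [2] when $K$ is nonincreasing. It also holds for the quadratic kernel with Gaussian curves. For that kernel, [2] requires $\int_0^r\varphi\ge cr\varphi(r)$. This forces a polynomial lower bound on $\varphi$, and so excludes Brownian motion in the $L^2$ or uniform norm. Kernels vanishing at the boundary with very small ball probabilities were studied in regression by Mas ([16]).

For comparison, Theorem 3.3 of [2] states that, for one sequence $(k_n,g_n)$ in the Lipschitz model,
$$\widehat h_\theta-h^x(y)=O\big(\varphi^{-1}(k_n/n)^\alpha\big)+O(g_n^\beta)+O\Big(\sqrt{\frac{\log n}{k_ng_n}}\Big)\quad\text{a.co.}\tag{3.1}$$

A *cell* is a nonempty set of indices of the form
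$$Q=\{\theta:\ n_Q\le n<2n_Q,\quad k_Q\le k<2k_Q,\quad g_Q/2<g\le g_Q,\quad l_Qg_Q\le y<(l_Q+1)g_Q\},$$
where $n_Q,k_Q,1/g_Q$ are powers of $2$ and $l_Q\in\mathbb Z$. A *slice* is the part of a cell with a given value of $n$. It inherits $k_Q$ and $g_Q$ from the cell. Only finitely many cells correspond to each $n$.

Events $A_n$ hold *eventually a.s.* if almost surely only finitely many of them fail, and *eventually a.co.* if $\sum_n\mathbb P(A_n^c)<\infty$. Outer probability is understood where necessary. Put $\mathcal T=\bigcup_nT_n$.

**Convention.** In almost sure statements, $\sum_Q$ runs over the cells that meet $\mathcal T$. In almost complete statements, it runs over the slices that meet $\mathcal T$.

**Theorem 3.1.** *Under (H1)–(H5), $\sup_{T_n}|\widehat h_\theta-h^x(y)|\to0$ a.s. (resp. a.co.) if and only if*
$$\sum_Q\exp(-c\,k_Qg_Q)<\infty\qquad\text{for every }c>0.\tag{3.2}$$

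**Proof:** We use (2.1) and the lemmas stated below. The bias tends to $0$ uniformly a.co. by Lemma 3.1.

If (3.2) holds, then $\inf_{T_n}kg\to\infty$. Apply Lemma 3.4(a) with $\varepsilon=1/2$ and $t=c\sqrt{kg}$. For every small $c$ it gives $\sup_{T_n}|\widehat h_\theta-\bar h_\theta|\le C_0c$ eventually.

Conversely, assume consistency. When $H_\theta+g$ is small, $\mathbb P_X(\widehat h_\theta=0)\ge(1-Cg)^k$. Since $\inf_Sh^x>0$, this forces $\inf_{T_n}kg\to\infty$. If (3.2) failed, Lemma 3.4(b) would apply with $\varepsilon=1/2$ to $t=c\sqrt{kg}$ for a small $c$. As $\kappa_\theta\ge1$, the inequality $Z_\theta>t(\theta)$ implies $\widehat h_\theta-\bar h_\theta\ge c'>0$, which contradicts consistency. □

Lemmas 3.1–3.4 assume (H1)–(H4), and also (H5) when $T_n$ appears.

**Lemma 3.1.** *We have $\sup_{T_n}H_\theta\to0$ a.co. Almost surely, whenever $H_\theta+g$ is small enough, $\kappa_\theta\ge1$ and*
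$$|\bar h_\theta-h^x(y)|+|\bar F_\theta-F^x(y)|\le C\,\omega(H_\theta+g).$$
*Under (H6), the right side may be replaced by $C(H_\theta^\alpha+g^\beta)$. If $k\ge(\log n)^2$ on $T_n$, then $\sup_{T_n}\kappa_\theta\le C$ eventually a.s.*

For a cell $Q$ and $s>0$, we call $(Q,s)$ *$\eta$-admissible* if
$$\max\{1/s,\ k_Q/n_Q,\ g_Q,\ s^2/(k_Qg_Q)\}\le\eta.$$
In each of the next three lemmas, $\varepsilon\in(0,1)$ and $\lambda>1$ are given, and $\eta>0$ is small enough in terms of $\varepsilon$, $\lambda$ and the model. The constant $C_0$ depends only on the model.

**Lemma 3.2.** *If $(Q,s)$ is $\eta$-admissible, then with probability at least $1-e^{-(1-\varepsilon)s^2/2}$ all $\theta\in Q$ satisfy*
$$|Z_\theta|\le s,\qquad|\widehat h_\theta-\bar h_\theta|+|\widehat F_\theta-\bar F_\theta|\le\frac{C_0s}{\sqrt{kg}},\qquad H_\theta\le\varphi^{-1}(\lambda k/n).\tag{3.3}$$

**Lemma 3.3.** *Let $\theta_1,\dots,\theta_M$ lie in distinct cells $Q_1,\dots,Q_M$, with every $(Q_j,s)$ $\eta$-admissible. Then*
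$$\mathbb P\Big(\max_jZ_{\theta_j}>s\Big)\ge(1-\varepsilon)\min\big\{1,\,Me^{-(1+\varepsilon)s^2/2}\big\}.$$

**Lemma 3.4.** *Let $t:\mathcal T\to(0,\infty)$ satisfy $\inf_{T_n}t\to\infty$, and $t^2\le\eta kg$ on $T_n$ for large $n$. Put $t_Q=\inf_{Q\cap\mathcal T}t$.*

*(a) If $\sum_Qe^{-(1-\varepsilon)t_Q^2/2}<\infty$, then eventually a.s. (resp. a.co.) every $\theta\in T_n$ satisfies (3.3) with $s=t(\theta)$.*

*(b) If $\sum_Qe^{-(1+\varepsilon)t_Q^2/2}=\infty$, then the events $A_n=\{\exists\theta\in T_n:Z_\theta>t(\theta)\}$ satisfy $\mathbb P(A_n\text{ infinitely often})\ge1-\varepsilon$ (resp. $\sum_n\mathbb P(A_n)=\infty$).*

Our main result gives the exact constant for any normalization $t$ in the moderate deviation range.

**Theorem 3.2.** *Assume (H1)–(H5). Let $t:\mathcal T\to(0,\infty)$ satisfy $\inf_{T_n}t\to\infty$ and $\sup_{T_n}t^2/(kg)\to0$. Define $c_{\rm as}$ (with cells) and $c_{\rm co}$ (with slices) as*
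$$\inf\Big\{c>0:\ \sum_Q\exp(-c^2t_Q^2/2)<\infty\Big\}\in[0,\infty].$$
*Then*
$$\limsup_{n\to\infty}\ \sup_{\theta\in T_n}\frac{|Z_\theta|}{t(\theta)}=c_{\rm as}\qquad a.s.$$
*Moreover, the series $\sum_n\mathbb P\big(\sup_{T_n}|Z_\theta|/t(\theta)>c\big)$ converges for $c>c_{\rm co}$ and diverges for $0<c<c_{\rm co}$.*

**Proof:** If $c$ is above the critical value, Lemma 3.4(a) applies to $ct$ for small $\varepsilon$. If $c$ is below it, Lemma 3.4(b) applies to $ct$ for all small $\varepsilon$, and we let $\varepsilon\to0$. □

Let $W_n=\sup_{T_n}|Z_\theta|$. Let $M_n$ be the number of cells meeting $T_n$, let $N_n$ be the number of cells meeting $\bigcup_{j\le n}T_j$, and let $N_n^*=\sum_{j\le n}M_j$.

**Corollary 3.1.** *Assume (H1)–(H5).*

*(i) If $M_n\to\infty$ and $\inf_{T_n}kg/\log M_n\to\infty$, then $W_n/\sqrt{2\log M_n}\to1$ in probability.*

*(ii) If $\inf_{T_n}kg/\log N_n\to\infty$, then $\limsup_nW_n/\sqrt{2\log N_n}=1$ a.s.*

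*(iii) If $\inf_{T_n}kg/\log N_n^*\to\infty$, then $\sum_n\mathbb P(W_n>c\sqrt{2\log N_n^*})$ converges for $c>1$ and diverges for $c<1$.*

**Proof:** For (i), take $s=c\sqrt{2\log M_n}$. Use Lemma 3.2 and a union bound if $c>1$, and Lemma 3.3 if $c<1$.

For (ii), take $t=\sqrt{2\log N_n}$ on $T_n$. The series of Theorem 3.2 becomes $\sum_n(N_n-N_{n-1})N_n^{-c^2}$. By the Abel–Dini theorem it converges exactly when $c>1$. Part (iii) is the same argument with slices. □

We can now sharpen (3.1).

**Theorem 3.3.** *Assume (H1)–(H6), and let $\lambda>1$ and $c>1$. Put $\ell_n=\log N_n$ (resp. $\ell_n=\log N_n^*$), and suppose that $\inf_{T_n}kg/\ell_n\to\infty$. Then eventually a.s. (resp. a.co.), for all $\theta\in T_n$,*
$$|\widehat h_\theta-h^x(y)|\le C\big(\varphi^{-1}(\lambda k/n)^\alpha+g^\beta\big)+\min\Big\{c\,\sigma_\theta\sqrt{2\ell_n},\ C\sqrt{\frac{\ell_n}{kg}}\Big\}.\tag{3.4}$$
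*If in addition*
$$\sup_{T_n}\big(\varphi^{-1}(\lambda k/n)^\alpha+g^\beta\big)\sqrt{kg/\ell_n}\to0,\tag{3.5}$$
*then Corollary 3.1(ii) (resp. (iii)) holds with $\sup_{T_n}|\widehat h_\theta-h^x(y)|/\sigma_\theta$ in place of $W_n$.*

**Proof:** Apply Lemma 3.4(a) with $t=c\sqrt{2\ell_n}$ and $(1-\varepsilon)c^2>1$, and bound the bias in (2.1) by Lemma 3.1. Under (3.5) the bias is uniformly $o(\sigma_\theta\sqrt{\ell_n})$, because $\kappa_\theta\ge1$. □

**Remark 3.1.** We always have $\log N_n^*\asymp\log n$. The factor $\lambda$ can be dropped when $\varphi^{-1}(2u)=O(\varphi^{-1}(u))$, as in the usual polynomial and exponential cases. The a.co. form of (3.4) then gives (3.1), uniformly in $(k,g,y)$.

For fixed $y$, $\log N_n^*\sim\log n$. The exact almost complete bound on $W_n$ is therefore $\sqrt{2\log n}$, whatever the set of pairs $(k,g)$.

**Remark 3.2.** For fixed $y$ we have $c\log n\le N_n\le C\log^3n$. If $kg/\log\log n\to\infty$ uniformly, it follows that, uniformly on $T_n$,
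$$\widehat h_\theta-h^x(y)=O\Big(\varphi^{-1}(\lambda k/n)^\alpha+g^\beta+\sqrt{\frac{\log\log n}{kg}}\Big)\qquad\text{a.s.}$$
Counting cells gives the constants below. We take $0<b<b'<a<a'<1$, $k_n$ nondecreasing and $g_n$ nonincreasing, and we keep (H5) and $kg/\log\log n\to\infty$.

| $k$ | $g$ | $y$ | order of $N_n$ | $\limsup W_n/\sqrt{\log\log n}$ |
|---|---|---|---|---|
| $k_n$ | $g_n$ | fixed | $\log n$ | $\sqrt2$ |
| $[n^a,n^{a'}]$ | $g_n$ | fixed | $\log^2n$ | $2$ |
| $[n^a,n^{a'}]$ | $[n^{-b'},n^{-b}]$ | fixed | $\log^3n$ | $\sqrt6$ |
| $k_n$ | $(\log n)^{-\nu}$, $\nu>0$ | an interval | $(\log n)^{1+\nu}$ | $\sqrt{2+2\nu}$ |

### 3.2. Asymptotic normality

The same analysis gives normality without assuming, as [2] does, that $\varphi(ur)/\varphi(r)$ has a limit when $r\to0$.

**Theorem 3.4.** *Assume (H1)–(H4), and let $\theta_n=(n,k,g,y)$ satisfy $k/n\to0$, $g\to0$ and $kg\to\infty$. Then $Z_{\theta_n}\xrightarrow{\mathcal D}\mathcal N(0,1)$. If also (H6) holds and $\sqrt{kg}\,(\varphi^{-1}(\lambda k/n)^\alpha+g^\beta)\to0$ for some $\lambda>1$, then*
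$$\big(\widehat h_{\theta_n}-h^x(y)\big)/\sigma_{\theta_n}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Proof:** The first claim follows from Lemma 3.5 and Lindeberg's theorem under $\mathbb P_X$. For the second, Lemmas 3.1 and 3.2 show that the bias is $o_{\mathbb P}(\sigma_{\theta_n})$. □

**Lemma 3.5.** *Under the first hypotheses of Theorem 3.4, $Z_{\theta_n}=(1+o_{\mathbb P}(1))(L_{\theta_n}+o_{\mathbb P}(1))$. Here $L_{\theta_n}$ is, given the covariates, a sum of independent centered terms. On covariate events of probability tending to $1$, these terms are uniformly $o(1)$ and $\operatorname{Var}_XL_{\theta_n}=1+o(1)$.*

## 4. APPLICATIONS

Let $\widehat\sigma_\theta$ be defined by (2.2) with $\widehat h_\theta,\widehat F_\theta$ in place of $h^x(y),F^x(y)$. Under the hypotheses of Corollary 3.1(ii), Lemmas 3.1 and 3.4(a) give $\sup_{T_n}|\widehat\sigma_\theta/\sigma_\theta-1|\to0$ a.s.

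### 4.1. Simultaneous confidence bands

Assume the hypotheses of the almost sure form of Theorem 3.3, including (3.5), and consider the intervals
$$\widehat h_\theta\pm c\,\widehat\sigma_\theta\sqrt{2\log N_n},\qquad\theta\in T_n.$$
If $c>1$, then almost surely they all contain $h^x(y)$ for all large $n$. They therefore remain valid after any data-dependent choice of $\theta\in T_n$. If $c<1$, simultaneous coverage fails infinitely often almost surely.

### 4.2. Automatic choice of the smoothing parameters

Fix $y\in S$ and put $\ell=\log\log n$. Let $T_n$ consist of the indices for which $k$ and $1/g$ are powers of $2$, $k\le n/\ell$, $g\le1/\ell$ and $kg\ge(\log n)^2$. This set is stable under the coordinatewise maximum $\vee$.

We use the selection method of Goldenshluger and Lepski ([10]). With maxima over $\theta'\in T_n$, put
$$u_\theta=3\widehat\sigma_\theta\sqrt\ell,\qquad u_\theta^*=\max_{\theta'}u_{\theta\vee\theta'},\qquad\Gamma_\theta=\max_{\theta'}\big(|\widehat h_{\theta\vee\theta'}-\widehat h_{\theta'}|-u_{\theta\vee\theta'}-u_{\theta'}\big)_+,$$
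and let $\widehat\theta$ minimize $\Gamma_\theta+2u_\theta^*$ over $T_n$. No unknown quantity is involved.

**Corollary 4.1.** *Under (H1)–(H4) and (H6), eventually a.s.,*
$$|\widehat h_{\widehat\theta}-h^x(y)|\le C\min_{\theta\in T_n}\Big\{\varphi^{-1}(2k/n)^\alpha+g^\beta+\sqrt{\frac{\log\log n}{kg}}\Big\}.$$
*If $\varphi(r)\ge cr^\nu$ near $0$ for some $\nu>0$, the right side is $O(\epsilon_n)$, where $\epsilon_n=(\log\log n/n)^{1/(2+1/\beta+\nu/\alpha)}$.*

**Proof:** Since $N_n=O(\log^3n)$ and $3>\sqrt6$, eventually $|\widehat h_\theta-\bar h_\theta|\le u_\theta$ on $T_n$. Lemma 3.1 gives $u_\theta^*\le C\sqrt{\ell/(kg)}$.

To pass from $\theta'$ to $\theta\vee\theta'$, raise $k'$ to $k$ if $k'<k$, and then raise $g'$ to $g$ if $g'<g$. By formula (A.2) and (H6), the first step changes $\bar f$ and $\bar F$ by at most $CH_\theta^\alpha$, and the second by at most $Cg^\beta$. Hence $\Gamma_\theta\le C(H_\theta^\alpha+g^\beta)$.

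Inserting $\widehat h_{\theta\vee\widehat\theta}$, we get
$$|\widehat h_{\widehat\theta}-\widehat h_\theta|\le(\Gamma_\theta+2u^*_{\widehat\theta})+(\Gamma_{\widehat\theta}+2u^*_\theta)\le2(\Gamma_\theta+2u^*_\theta).$$
Now use (3.3) and (3.4) with $\lambda=2$. For the last claim, take $g\asymp\epsilon_n^{1/\beta}$ and $k\asymp n\epsilon_n^{\nu/\alpha}$. □

## 5. GENERAL TECHNICAL TOOLS

**Lemma 5.1.** *Assume (H1), and let $K$ be nonincreasing and zero on $(1,\infty)$. Then (H2) holds in each of the following cases:*

*(a) $K(1)>0$;*

*(b) $K(u)\asymp1-u$ on $[0,1]$, and $\int_0^r\varphi\ge cr\varphi(r)$ for $r\le r_0$;*

*(c) $K(u)\asymp1-u$ on $[0,1]$, and $\varphi$ is log-concave on $(0,r_0]$.*

*The function $\varphi$ is log-concave if $X$ is Gaussian in a separable Banach space and $d$ is given by a continuous seminorm.*

**Proof:** In (a) and (b), $m(r)$ is bounded below, so $K/m(r)$ is bounded. For (b), this uses $\mathbb E[1-D/r\mid D\le r]=\int_0^r\varphi/(r\varphi(r))$.

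In (c), condition on $D\le r$ and put $V=r-D$. The function $\mathbb P(V\ge v)=\varphi(r-v)/\varphi(r)$ is log-concave and equals $1$ at $0$. Thus, for integers $j\ge1$,
$$\mathbb P(V\ge2j\,\mathbb EV)\le\mathbb P(V\ge2\,\mathbb EV)^j\le2^{-j}.$$
Since $K(D/r)/m(r)\le CV/\mathbb EV$, (H2) follows.

The last assertion follows from the convexity of the seminorm and the log-concavity of Gaussian measures (Borell ([3])). □

**Lemma 5.2** (Klein and Rio ([13]), Theorem 1.1)**.** *Let $\xi_i$ be finitely many independent random elements, and let $W=\sup_a\sum_ia_i(\xi_i)$ over a countable family of tuples of functions. Suppose that every term is centered and bounded by $b$ in absolute value, and that every sum has variance at most $v$. Then, for $u>0$,*
$$\mathbb P(W\ge\mathbb EW+u)\le\exp\Big(-\frac{u^2}{2v+4b\,\mathbb EW+3bu}\Big).$$

**Lemma 5.3** (Kolmogorov; see [14], Lemma 8.1)**.** *For each $\varepsilon>0$ there is $\eta>0$ with the following property. If $L$ is a sum of independent centered variables bounded by $b$, $\operatorname{Var}L=v$, $\sqrt v\le\eta u$ and $bu\le\eta v$, then $\mathbb P(L>u)\ge\exp(-(1+\varepsilon)u^2/(2v))$.*

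**Lemma 5.4.** *Let $(P_i,\chi_i)$ be finitely many independent elements of $\mathbb R^3\times\{0,1\}$. With the coordinatewise order,*
$$\mathbb E\sup_{z\in\mathbb R^3}\Big|\sum_i\big(\chi_i\mathbf 1_{\{P_i\le z\}}-\mathbb E\chi_i\mathbf 1_{\{P_i\le z\}}\big)\Big|\le C\Big(\sum_i\mathbb E\chi_i\Big)^{1/2}.$$

**Proof:** Symmetrize and condition on the data. Orthants form a VC class, so the entropy bound for Rademacher sums gives $C(\sum_i\chi_i)^{1/2}$ ([18], Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4). Conclude by Jensen's inequality. □

The next lemma is an instance of negative association (Joag-Dev and Proschan ([11])).

**Lemma 5.5.** *Let $(a_i,b_i)$ be finitely many independent pairs of nonnegative variables with $a_ib_i=0$. Then $\operatorname{Cov}\big(\Phi(\sum a_i),\Psi(\sum b_i)\big)\le0$ for all bounded nondecreasing $\Phi,\Psi$.*

**Proof:** For one pair, $\Phi(a_1)-\Phi(0)$ and $\Psi(b_1)-\Psi(0)$ are nonnegative with product zero, so their covariance is nonpositive. In general, replace the $b_i$ by independent copies one at a time. Conditioning on the other pairs shows that no replacement decreases $\mathbb E\,\Phi(\sum a_i)\Psi(\sum b_i)$. □

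To each cell we attach
$$p_Q=4k_Q/n_Q,\qquad J_Q=[(l_Q-1)g_Q,(l_Q+2)g_Q).$$

**Lemma 5.6.** *Let $q\ge2$ be even. Among any $M$ distinct cells, one can retain at least $M/(6q^3)$ so that the sets*
$$\mathcal B_Q=(2^{1-q}n_Q,2n_Q]\times(2^{-q}p_Q,p_Q]\times J_Q'$$
*are pairwise disjoint. Here $J_Q'$ is $J_Q$ with at most one interval removed, of length at most $2^{-q}|J_Q|$.*

**Proof:** Classify the cells by the residues of $\log_2n_Q$, $\log_2k_Q$ and $\log_2g_Q$ modulo $q$, and by the residue $r$ of $l_Q-1$ modulo $3$. Keep a class with at least $M/(3q^3)$ members. In this class, cells with different $(n_Q,k_Q)$ have disjoint first factors or disjoint second factors.

Now fix $(n_Q,k_Q)$. Each $J_Q$ is an interval of the grid $g_Q(r+3\mathbb Z)$. These grids are nested, because $2^q\equiv1\pmod3$; this is the three-lattice device of [15]. The intervals $J_Q$ are distinct, and so form a forest under inclusion.

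A forest has fewer edges than vertices, so at least half of its vertices have at most one child. Retain those vertices, and remove from each its child, if it has one. Every strict descendant lies inside the removed child, so the resulting sets are disjoint. □

## APPENDIX

### Preliminary estimates

Constants $c,C$ depend only on the model, which includes $x,S,K$ and $R$. By (H4), $f^x$ and $1-F^x$ are continuous on $S$ and bounded away from $0$ there.

Put $U_i=\varphi(D_i)$. By (H1), $\mathbb P(U_i\le u)=u$ for $u<\varphi(r_0)$, and $D_i$ is small when $U_i$ is small. Almost surely there are no ties among the $D_i\le r_0$. Hence, when $H_\theta\le r_0$, the weights sum to $k$ and at most $k$ of them are nonzero.

For a cell $Q$, write $p=p_Q$ and $I=\{i\le2n_Q:U_i\le p\}$. Set
$$a=\frac1{8A^2},\qquad B=\frac{32A}a,\qquad E_i=B\log(2p/U_i)\,\mathbf 1_{\{i\in I\}}.$$
Jensen's inequality in (H2) gives $A>1$, so $E_i\ge1$ on $I$. For small $p$,
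$$\mathbb P(E_i>u)\le2p\,e^{-u/B},\qquad u\ge0.\tag{A.1}$$

**Lemma A.1.** *If $k_Q/n_Q$ is small, there is a covariate event of probability at least $1-3e^{-ck_Q}$, depending only on $(n_Q,k_Q)$, on which $\varphi(H_\theta)\le p$ and $w_i(\theta)\le E_i$ for all $i$ and all $\theta\in Q$.*

**Proof:** For $0<z\le r\le r_0$, (H2) and the monotonicity of $K$ give
$$K(z/r)\le A\,m(r)\log\big(2\varphi(r)/\varphi(z)\big).$$
Given $D\le r$, the variable $K(D/r)/m(r)$ has mean $1$ and second moment at most $2A^2$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $a$. Monotonicity then gives $K(z/r)\ge m(r)/2$ whenever $\varphi(z)<a\varphi(r)$.

By Chernoff's bounds, each of the following fails with probability at most $e^{-ck_Q}$:
$$\#\{i\le n_Q:U_i\le p\}\ge2k_Q,\qquad\#\{i\le2n_Q:U_i\le p/16\}<k_Q,$$
$$\#\{i\le n_Q:U_i\le ap/16\}\ge ak_Q/8.$$
The first two give $p/16<\varphi(H_\theta)\le p$ on $Q$. The third then gives $\sum_{j\le n}K(D_j/H_\theta)\ge ak_Qm(H_\theta)/16$. Dividing the upper bound for $K$ by this quantity, and using $k<2k_Q$, proves $w_i\le E_i$. □

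From now on $(Q,s)$ is $\eta$-admissible. The notation $o(\cdot)$ refers to $\eta\to0$, uniformly over such pairs and over $\theta\in Q$. An event is *negligible* if its probability is at most $e^{-\Lambda(\eta)s^2}$, where $\Lambda(\eta)\to\infty$.

We truncate the weights by setting
$$\rho=k_Qg_Q/s^2,\qquad b=\rho^{1/5},\qquad v_i=\min(w_i,b),\qquad e_i=\min(E_i,b),\qquad V_i=(E_i-b)_+.$$
Let $\xi_i$ and $\zeta_i$ be the variables $\Delta_iR'((y-Y_i)/g)$ and $R((y-Y_i)/g)$, centered under $\mathbb P_X$. Define
$$\tau_\theta^2=gf^x(y)\|R'\|_2^2\sum_iv_i^2,\qquad L_\theta=\frac1{\tau_\theta}\sum_iv_i\xi_i,\qquad\gamma_\theta^2=\frac{\sum_iv_i^2}{\sum_iw_i^2}\le1.$$

**Lemma A.2.** *There is a covariate event $G_Q$ with negligible complement such that the following hold.*

*(i) On $G_Q$, for all $\theta\in Q$, we have $k/4\le\sum_iv_i^2\le Ck$, $\sum_iv_i^4\le Ck$, $\max_iv_i/\tau_\theta=o(1/s)$ and $\operatorname{Var}_XL_\theta=1+o(1)$.*

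*(ii) On $G_Q$, $\mathbb E_X\sup_Q|L_\theta|\le C$.*

*(iii) Outside a negligible event, for all $\theta\in Q$, we have $|\widehat F_\theta-\bar F_\theta|\le C\rho^{-1/2}$ and*
$$Z_\theta=(1+o(1))\,\gamma_\theta\,(L_\theta+r_\theta),\qquad|r_\theta|\le Cs\big(\rho^{-1/4}+g_Q^{1/4}\big).$$

*(iv) With probability $1-o(1)$, $\inf_Q\gamma_\theta\ge1-o(1)$.*

**Proof:** *The event $G_Q$.* By (A.1), $\sum_i\mathbb Ee_i^4\le Ck_Q$. Since $0\le e_i^4\le b^4$, Chernoff's bound gives $\sum_ie_i^4\le Ck_Q$ except with probability $\exp(-ck_Q/b^4)$. This is negligible, because $k_Q/b^4\ge s^2\rho^{1/5}$.

Let $\chi_i=\Delta_i\mathbf 1_{\{Y_i\in J_Q\}}$, so that $\mathbb E_X\chi_i\le Cg_Q$ for $i\in I$. By (A.1), $\mathbb E(e^{V_i/(2B)}-1)\le2pe^{-b/B}$. By conditioning and by convexity respectively, $\mathbb Ee^{\chi_iV_i/(2B)}$ and $\mathbb Ee^{g_QV_i/(2B)}$ are both at most $1+Cg_Qpe^{-b/B}$. Therefore
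$$\mathbb P\Big(\sum_iV_i(\chi_i+g_Q)>s^2\rho^{1/4}\Big)\le2\exp\Big(-\frac{s^2\rho^{1/4}}{4B}+Cs^2\rho\,e^{-b/B}\Big),\tag{$*$}$$
which is negligible.

Let $G_Q$ be the intersection of the event of Lemma A.1 with
$$\Big\{\sum_ie_i^4\le Ck_Q\Big\}\cap\Big\{\sum_iV_i\le k_Q\rho^{-3/4}\Big\}.$$
Its complement is negligible by the preceding bounds.

*Part (i).* On $G_Q$ we have $v_i\le e_i$, $e_i^2\le e_i^4$ and $0\le w_i-v_i\le V_i$. This gives the two upper bounds on sums, and also $\sum_iv_i\ge k/2$. The Cauchy–Schwarz inequality gives $\sum_iv_i^2\ge k/4$.

Thus $\tau_\theta\asymp s\sqrt\rho$ and $v_i/\tau_\theta\le C\rho^{-3/10}/s$. Finally, (H4) gives $\operatorname{Var}_X\xi_i=gf^x(y)\|R'\|_2^2(1+o(1))$ for $i\in I$.

*Part (ii).* Write $v_i=\int_0^b\mathbf 1_{\{v_i>u\}}du$, and let $I_u=\{i:e_i>u\}$. On $G_Q$, $|I_u|\le Ck_Q\min(1,u^{-4})$. Since $K$ is monotone, each level set $\{i:v_i(\theta)>u\}$ has the form $\{i\in I_u:i\le n,\ D_i\le r\}$. Moreover,
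$$\Delta_iR'\Big(\frac{y-Y_i}g\Big)=\int\chi_i\mathbf 1_{\{Y_i\le z\}}\,\mu_\theta(dz)$$
for a signed measure $\mu_\theta$ of total variation $\|R''\|_1$.

For each $u$, apply Lemma 5.4 under $\mathbb P_X$ to the points $(i,D_i,Y_i)$, $i\in I_u$. We obtain
$$\mathbb E_X\sup_Q\Big|\sum_iv_i\xi_i\Big|\le C\int_0^b\sqrt{g_Q|I_u|}\,du\le C\sqrt{k_Qg_Q},$$
which proves (ii).

*Part (iii).* The function $Y\mapsto R((y-Y)/g)$ is a probability mixture of indicators $\mathbf 1_{\{Y\le z\}}$. The same argument therefore gives $\mathbb E_X\sup_Q|\sum_iv_i\zeta_i|\le C\sqrt{k_Q}$.

Changing $Y_i$ changes this supremum by at most $e_i$. By the bounded differences inequality, the supremum is at most $Csg_Q^{-1/4}\sqrt{k_Q}$, except with conditional probability $\exp(-cs^2g_Q^{-1/2})$. Also $|\zeta_i|\le1$, and $|\xi_i|\le C(\chi_i+g_Q)$ for $i\in I$. Using $(*)$, we get outside a negligible event
$$\Big|\sum_iw_i\zeta_i\Big|\le Csg_Q^{-1/4}\sqrt{k_Q}+k_Q\rho^{-3/4},\qquad\Big|\sum_i(w_i-v_i)\xi_i\Big|\le Cs^2\rho^{1/4}.$$
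The first bound gives $|\widehat F_\theta-\bar F_\theta|\le C\rho^{-1/2}$.

Direct integration shows that
$$(\bar f_\theta,\bar F_\theta)=\frac1k\sum_iw_i\int R'(u)\,\big(f^{X_i},F^{X_i}\big)(y-gu)\,du.\tag{A.2}$$
Hence $\bar h_\theta\le C$ and $\widehat F_\theta=F^x(y)+o(1)$. The identity
$$(1-\widehat F_\theta)(\widehat h_\theta-\bar h_\theta)=\widehat f_\theta-\bar f_\theta+\bar h_\theta(\widehat F_\theta-\bar F_\theta)$$
can be written as
$$Z_\theta=\frac{1-F^x(y)}{1-\widehat F_\theta}\,\gamma_\theta(L_\theta+r_\theta),\qquad r_\theta=\frac1{\tau_\theta}\Big(\sum_i(w_i-v_i)\xi_i+g\bar h_\theta\sum_iw_i\zeta_i\Big).$$
The two bounds above and $\tau_\theta\asymp s\sqrt\rho$ give the estimate of $r_\theta$.

*Part (iv).* On $G_Q$, $\sum_i(w_i^2-v_i^2)\le\sum_iE_i^2\mathbf 1_{\{E_i>b\}}$. By (A.1) the right side has mean $o(k_Q)$. Apply Markov's inequality and (i). □

### Proofs for Section 3.1

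**Proof of Lemma 3.1:** Fix $r>0$. For large $n$ we have $k\le n\varphi(r)/2$ on $T_n$, so $\mathbb P(\sup_{T_n}H_\theta>r)\le e^{-n\varphi(r)/8}$. The bound $\kappa_\theta\ge1$ is the Cauchy–Schwarz inequality. The bias bounds follow from (A.2) with (H4) or (H6).

By (A.1), $\sum_iE_i^2$ has mean and variance at most $Ck_Q$. Lemma A.1 and Chebyshev's inequality give $\kappa_\theta\le C$ on all cells with a given $(n_Q,k_Q)$, except with probability $C/k_Q$. These probabilities are summable over dyadic $n_Q$ and dyadic $k_Q\ge(\log n_Q)^2/2$. □

**Proof of Lemma 3.2:** On $G_Q$, apply Lemma 5.2 under $\mathbb P_X$ to the family $\{\pm L_\theta:\theta\in Q\}$. By continuity in $(g,y)$, a countable subfamily has the same supremum. Parts (i) and (ii) of Lemma A.2 give
$$\mathbb P_X\Big(\sup_Q|L_\theta|>(1-\varepsilon/4)s\Big)\le\exp\big(-(1-o(1))(1-\varepsilon/4)^2s^2/2\big).$$
Outside this event and a negligible one, part (iii) gives $|Z_\theta|\le\gamma_\theta s$ and the bound for $\widehat F_\theta$. Since $\gamma_\theta\le1$ and $\sigma_\theta\gamma_\theta\le C/\sqrt{kg}$, the first two assertions of (3.3) follow.

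For the third, put $\mu=\lambda^{1/3}$. Cover the pairs $(n,k)$ of $Q$ by $O_\lambda(1)$ rectangles $[n',\mu n']\times[k'/\mu,k']$, with integers $n',k'$ in the ranges of $Q$. By Chernoff's bound, the $k'$-th smallest of $U_1,\dots,U_{n'}$ is at most $\mu k'/n'$, except with probability $e^{-c_\lambda k_Q}$. Monotonicity in $n$ and $k$ then gives $\varphi(H_\theta)\le\lambda k/n$ on the rectangle.

These last exceptional events are negligible. Since $(1-\varepsilon/4)^2>1-\varepsilon/2$, the total exceptional probability is at most $e^{-(1-\varepsilon)s^2/2}$ for small $\eta$. □

**Proof of Lemma 3.3:** Put $\pi=e^{-(1+\varepsilon)s^2/2}$ and $P_0=\min(1,M\pi)$. By discarding indices we may assume $M\le\lceil1/\pi\rceil$, so that $M\le2P_0e^{s^2}$. Choose $\delta\in(0,1/3)$ with
$$(1+2\delta)^2/(1-\delta^2)^2<1+\varepsilon/2.$$
Apply Lemma 5.6 with a large even $q$, to be fixed in terms of $\delta$.

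*Step 1: splitting the sums.* For a retained index $\theta=\theta_j$ in the cell $Q$, set
$$\psi_{ij}=\frac{v_i}{\tau_\theta}\,\Delta_iR'\Big(\frac{y-Y_i}g\Big)\mathbf 1_{\{(i,U_i,Y_i)\in\mathcal B_Q\}},\qquad L_j'=\sum_i(\psi_{ij}-\mathbb E_X\psi_{ij}),\qquad L_j''=L_\theta-L_j'.$$
The set $O=\{i\in I:i\le2^{1-q}n_Q\text{ or }U_i\le2^{-q}p\}$ has mean size at most $16\cdot2^{-q}k_Q$.

Call $j$ *good* if $G_Q$ holds, $|O|\le32\cdot2^{-q}k_Q$, and the bound of Lemma A.2(iv) holds. This is a covariate event of probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the retained indices are good. There are then at least $M/(12q^3)$ good indices.

*Step 2: one good index.* Lemma A.2(i) and the Cauchy–Schwarz inequality give $\sum_{i\in O}v_i^2\le C2^{-q/2}k_Q$. Therefore
$$\operatorname{Var}_XL_j''\le\frac{Cg_Q}{\tau_\theta^2}\Big(\sum_{i\in O}v_i^2+2^{-q}\sum_iv_i^2\Big)\le C2^{-q/2}.$$
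Fix $q$ so that this is at most $\delta^4$. The conditional standard deviation of $L_j'$ is then within $\delta^2+o(1)$ of $1$.

All summands of $L_j'$ and $L_j''$ are $o(1/s)$. For small $\eta$, Bernstein's inequality and Lemma 5.3 give
$$\mathbb P_X(|L_j''|>\delta s)\le2\exp\Big(-\frac{\delta^2s^2}{2\delta^4+o(1)}\Big)\le e^{-3s^2},\tag{A.3}$$
$$\mathbb P_X\big(L_j'>(1+2\delta)s\big)\ge e^{-(1+\varepsilon/2)s^2/2}.\tag{A.4}$$

*Step 3: second moment.* Let $\mathcal N$ count the good $j$ with $L_j'>(1+2\delta)s$, and let $\mu=\mathbb E_X\mathcal N$. The $\psi_{ij}$ are nonnegative, and $\psi_{ij}\psi_{ij'}=0$ for $j\ne j'$ because the sets $\mathcal B_Q$ are disjoint. Lemma 5.5 gives $\mathbb E_X\mathcal N^2\le\mu+\mu^2$, whence $\mathbb P_X(\mathcal N\ge1)\ge\mu/(1+\mu)$.

On the event of Step 1, (A.4) gives $\mu\ge\Lambda P_0$, where $\Lambda=e^{\varepsilon s^2/4}/(12q^3)\to\infty$. Since $P_0\le1$,
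$$\mathbb P(\mathcal N\ge1)\ge(1-o(1))\frac{\Lambda}{1+\Lambda}P_0=(1-o(1))P_0.$$

*Step 4: return to $Z$.* Remove the events of (A.3) for the good indices, and the exceptional events of Lemma A.2(iii). Their total probability is at most $2Me^{-3s^2}=o(P_0)$. On what remains, any $j$ counted by $\mathcal N$ satisfies $Z_{\theta_j}\ge(1+\delta-o(1))s>s$. □

**Proof of Lemma 3.4:** For $\theta\in Q$, the quantities $k/n$, $g$ and $kg$ are within a factor $2$ of $k_Q/n_Q$, $g_Q$ and $k_Qg_Q$. Hence, for small $\eta$, Lemma 3.2 applies with $s=t_Q$ to all but finitely many cells. For a slice, we apply it to the cell containing the slice. Summing the probabilities proves the a.co. form of (a), and the Borel–Cantelli lemma proves the a.s. form.

For (b), let $\nu_j$ be the number of $Q$ with $j-1\le t_Q<j$. It is finite, because $\inf_{T_n}t\to\infty$. Divergence of the series implies that
$$\nu_j\,\pi_j\ge1\quad\text{for infinitely many }j,\qquad\text{where }\pi_j=e^{-(1+\varepsilon/2)j^2/2}.$$
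For such a $j$, choose in each of these $Q$ an index $\theta\in\mathcal T$ with $j-1\le t(\theta)<j$. The smallest sample size among the chosen indices tends to infinity with $j$, since each $Q$ is counted for only one $j$. For large $j$ we may therefore apply Lemma 3.3 with $s=j$ and with $\varepsilon/2$ in place of $\varepsilon$.

In the case of cells, this gives $\mathbb P(\bigcup_{n\ge n_1}A_n)\ge1-\varepsilon$ for every $n_1$, as required.

In the case of slices, let $\nu_{j,n}$ be the number of chosen indices with sample size $n$. These lie in distinct cells. For every $n_1$ and a suitable large $j$,
$$\sum_{n\ge n_1}\mathbb P(A_n)\ge(1-\varepsilon)\sum_n\min(1,\nu_{j,n}\pi_j)\ge(1-\varepsilon)\min(1,\nu_j\pi_j)=1-\varepsilon.$$
The series therefore diverges. □

### Proof for Section 3.2

**Proof of Lemma 3.5:** Apply Lemma A.2 to the cell of $\theta_n$. Choose $s=s_n\to\infty$ so slowly that $s\rho^{-1/4}=s^{3/2}(k_Qg_Q)^{-1/4}$ and $sg_Q^{1/4}$ both tend to $0$. Parts (i), (iii) and (iv) give the statement. □
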